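# UNBOUNDED PARAMETERS ARE NECESSARY FOR RESOLVENT METHODS IN SOME NONSMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chebbi, Altwaijry and Xu proposed a proximal point algorithm for uniformly convex Banach spaces without smoothness, with parameters that tend to infinity. We show that in many such spaces every convergent method which sees the operator only through values of its resolvents needs unbounded parameters, even if it is adaptive and randomized and only weak convergence is required. These spaces include the Lorentz spaces $L^{p,q}[0,1]$, $1<q<p<\infty$, and arbitrarily small renormings of $\ell^2$. In the other direction, one constant parameter suffices for strong convergence in every uniformly convex space whose duality map has compact values. It follows that, for uniformly convex $E$ and $1<p<\infty$, convergent resolvent methods with bounded parameters exist in $L^p([0,1];E)$ exactly when $E$ is smooth, and in $\ell^p(E)$ exactly when the duality map of $E$ has compact values. In every uniformly convex space we also determine, up to an absolute factor, the limiting accuracy that deterministic resolvent methods with a given parameter bound can guarantee for convex functions with a minimizer in the unit ball.

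**Key Words and Phrases:** Maximal monotone operator, proximal point algorithm, resolvent, lower bound, multivalued duality map, uniformly convex Banach space, Kolmogorov width.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 90C25, 46B20, 90C60.

## 1. Introduction

Consider the problem of solving

$$0\in Tx, \tag{1.1}$$

where $T$ is a maximal monotone operator from a real uniformly convex Banach space $X$ to its dual $X^*$. When $T$ is the subdifferential of a proper lower semicontinuous convex function $f$, this is the problem of minimizing $f$. Proximal methods approach (1.1) through the resolvents

$$R_r=(J+rT)^{-1}:X^*\to X,\qquad r>0, \tag{1.2}$$

where $J$ is the normalized duality map.

In a Hilbert space, Rockafellar [17] showed that the iteration $x_{n+1}=R_{r_n}x_n$ converges weakly if (1.1) has a solution and $\inf r_n>0$. Güler [9] showed that it need not converge strongly. Strongly convergent variants were then found in Hilbert spaces [19, 22] and in Banach spaces with suitably smooth norms [2, 11]. All of these work with a constant parameter. This is one of the main attractions of proximal methods, since the regularizing effect of $J$ in (1.2) disappears as $r\to\infty$.

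Chebbi, Altwaijry and Xu [4] proposed a variant for uniformly convex spaces that need not be smooth. Their convergence theorem assumes $r_n\to\infty$. Their algorithm also uses, besides the resolvent value $y_n=R_{r_n}\xi_n$, a decomposition $\xi_n=\eta_n+r_nv_n$ with $\eta_n\in Jy_n$ and $v_n\in Ty_n$. In a smooth space this decomposition can be read off from $y_n$. When $J$ is multivalued it cannot. This leads to two questions.

(1) In a nonsmooth space, can (1.1) be solved from resolvent values with bounded parameters, by any method at all?

(2) What accuracy can be guaranteed if the parameters may not exceed a given bound?

The purpose of this paper is to show that the answer to the first question is negative in general, and to measure the obstruction. By a *resolvent method* we mean any procedure that learns about $T$ only by evaluating (1.2), at points and parameters of its choice (Definition 2.3). We prove the following.

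- If $X$ contains a *ridge* (Definition 4.1), then no resolvent method converges weakly to a solution of every solvable problem while keeping its parameters bounded on each run. This holds for randomized methods too, and already for convex functions with compact domain (Theorem 4.6). Ridges occur in $L^{p,q}[0,1]$ for $1<q<p<\infty$, and in arbitrarily small renormings of every infinite-dimensional uniformly convex and uniformly smooth space.
- If every $Jx$ is norm compact, then a resolvent method with constant parameter converges strongly to the generalized projection, in the sense of [4], of the initial point onto the solution set (Theorem 4.8).
- These two results decide the first question for all spaces $\ell^p(E)$ and $L^p([0,1];E)$ with $E$ uniformly convex and $1<p<\infty$ (Corollary 4.9).
- For convex functions with a minimizer in the unit ball, the limiting worst-case error of deterministic resolvent methods with parameters at most $\rho$ lies between $w(X)/(4\rho)$ and $4w(X)/\rho$. Here $w(X)$ is defined by the Kolmogorov widths of the sets $Jx$, and $X$ is any uniformly convex space (Theorem 4.12).

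To our knowledge, earlier convergence theorems for (1.1) that use only values of (1.2) with bounded parameters assume smoothness, and no lower bound of this kind was known. The lower bounds do not apply to methods that are also given $v_n$; we discuss these in Example 3.3 and Remark 4.11. We do not decide the first question for general spaces that have a noncompact $Jx$ but no ridge.

## 2. Preliminaries

**2.1. Duality maps of uniformly convex spaces.** From now on $X\neq\{0\}$ is a real uniformly convex Banach space. Thus $X$ is reflexive, and weak convergence $x_n\rightharpoonup x$ together with $\limsup\|x_n\|\le\|x\|$ implies norm convergence $x_n\to x$. The duality map

$$Jx=\{j\in X^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}$$

is the subdifferential of $\frac12\|\cdot\|^2$. Its values are nonempty, convex and weakly compact. It is single-valued exactly when $X$ is smooth, and it is norm-to-norm continuous in uniformly smooth spaces; see [6]. The word *compact* on its own always refers to the norm topology.

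**Proposition 2.1.** [21] *Let $\{x_n\}$ and $\{y_n\}$ be bounded, and let $j_n\in Jx_n$ and $j_n'\in Jy_n$. If $\limsup\langle x_n-y_n,j_n-j_n'\rangle\le0$, then $x_n-y_n\to0$.*

**2.2. Generalized projections.** Following [4], put

$$\tau(x,y)=\max_{j\in Jy}\langle x,-j\rangle,\qquad \psi(x,y)=\tfrac12\|x\|^2+\tau(x,y)+\tfrac12\|y\|^2 .$$

The function $\tau(\cdot,y)$ is convex and Lipschitz, so $\psi(\cdot,y)$ is continuous, strictly convex and coercive. Its unique minimizer on a nonempty closed convex set $C$ is the generalized projection $Q_Cy$. For smooth $X$ this is Alber's projection [1].

The formula for the directional derivative of a convex function gives

$$\tau(-u,y)=\max_{j\in Jy}\langle u,j\rangle=\lim_{t\downarrow0}\frac{\|y+tu\|^2-\|y\|^2}{2t}, \tag{2.1}$$

and therefore

$$\tfrac12\|y+tu\|^2\ge\tfrac12\|y\|^2+t\,\tau(-u,y),\qquad t\ge0. \tag{2.2}$$

**2.3. Maximal monotone operators and resolvent methods.** Let $T$ be maximal monotone and put $S=T^{-1}0$. The sets $S$ and $Tx$ are closed and convex. If $v_n\in Ty_n$, $y_n\rightharpoonup y$ and $v_n\rightharpoonup v$, and one of the two sequences converges in norm, then $v\in Ty$.

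Since $X$ is reflexive, $J+rT$ is surjective (see [18]). By Proposition 2.1 its inverse $R_r$ is single-valued. Thus $y=R_r\xi$ means that

$$\xi=\eta+rv\quad\text{for some }\eta\in Jy,\ v\in Ty. \tag{2.3}$$

If $T=\partial f$, then $R_r\xi$ is the unique minimizer of $\frac12\|x\|^2-\langle x,\xi\rangle+rf(x)$.

For $z\in X$ and $\xi\in X^*$ let $\Delta(z,\xi)=\frac12\|z\|^2-\langle z,\xi\rangle+\frac12\|\xi\|^2$, so that

$$\tfrac12(\|z\|-\|\xi\|)^2\le\Delta(z,\xi)\le\tfrac12(\|z\|+\|\xi\|)^2. \tag{2.4}$$

The next lemma is a form of the standard estimate for Bregman proximal steps [5, 12].

**Lemma 2.2.** *If (2.3) holds, then $r\langle y-z,v\rangle\le\Delta(z,\xi)-\Delta(z,\eta)$ for every $z\in X$. If $z\in S$, then $\|y\|\le\|\xi\|+2\|z\|$.*

*Proof.* We have $\langle y,\xi-\eta\rangle\le\|y\|\|\xi\|-\|y\|^2\le\frac12\|\xi\|^2-\frac12\|\eta\|^2$. Subtracting $\langle z,\xi-\eta\rangle$ gives the first assertion. If $z\in S$, then $\langle y-z,v\rangle\ge0$, and the second assertion follows from (2.4). □

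**Definition 2.3.** A *deterministic resolvent method* is a sequence of arbitrary maps

$$X^n\ni(y_0,\dots,y_{n-1})\longmapsto(x_n,\xi_n,r_n)\in X\times X^*\times(0,\infty),\qquad n\ge0.$$

Its *run* on $T$ is obtained by setting $y_n=(J+r_nT)^{-1}\xi_n$. We call $(\xi_n,r_n)$ a query, $y_n$ an answer and $x_n$ an output.

In a *randomized* method the maps also depend on the outcome of a random experiment. We require only that, for each $T$, the numbers $\langle x_n,x^*\rangle$ and $\langle u,\xi_n\rangle$ be random variables for all $x^*\in X^*$ and $u\in X$.

We say that $X$ *admits bounded parameters* if there is a possibly randomized resolvent method such that, for every maximal monotone $T$ with $S\ne\emptyset$, almost surely $\sup_nr_n<\infty$ and $\{x_n\}$ converges weakly to a point of $S$.

No continuity or computability is assumed. The method may use complete knowledge of $X$ and $J$, and the bound on its parameters may depend on $T$.

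## 3. Existing convergent methods

**3.1. Bounded parameters in smooth spaces.** Let $X$ be smooth. Extending the method of Solodov and Svaiter [19], Kamimura and Takahashi [11] considered the iteration

$$\begin{cases}
y_n=R_{r_n}Jx_n,\qquad v_n=(Jx_n-Jy_n)/r_n,\\
H_n=\{z:\langle z-y_n,v_n\rangle\le0\},\\
W_n=\{z:\langle z-x_n,Jx_0-Jx_n\rangle\le0\},\\
x_{n+1}=Q_{H_n\cap W_n}x_0 .
\end{cases} \tag{3.1}$$

**Theorem 3.1.** [11] *If $X$ is uniformly smooth, $S\neq\emptyset$ and $\liminf r_n>0$, then the sequence (3.1) converges strongly to $Q_Sx_0$.*

Kohsaka and Takahashi [13] studied the iteration

$$x_{n+1}=J^{-1}\big(\alpha_nJu+(1-\alpha_n)JR_{r_n}Jx_n\big) \tag{3.2}$$

under the assumption $r_n\to\infty$. Aoyama, Kimura and Kohsaka removed this assumption under a stronger smoothness hypothesis.

**Theorem 3.2.** [2] *Suppose that the norm of $X$ is uniformly Gâteaux differentiable and $S\ne\emptyset$. If $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf r_n>0$, then the sequence (3.2) converges strongly to $Q_Su$.*

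Both (3.1) and (3.2) are resolvent methods.

**3.2. Chebbi, Altwaijry and Xu's modification in nonsmooth spaces.** The algorithm of [4] follows the pattern of (3.1). It takes $\xi_n\in Jx_n$ and $y_n=R_{r_n}\xi_n$, with $\xi_n$ minimizing $\langle y_n,\cdot\rangle$ on $Jx_n$, and it takes $v_n$ from (2.3). The set $W_n$ consists of those $z$ for which $\psi(\cdot,x_0)$ has a nonnegative derivative at $x_n$ in the direction $z-x_n$.

Theorem 4.11 of [4] asserts that $x_n\to Q_Sx_0$ if $S\ne\emptyset$ and $r_n\to\infty$. We note that this $W_n$ is a union of half-spaces and need not be convex, so the projection step requires interpretation. Nothing below depends on that theorem.

With bounded parameters, this particular algorithm can stall in every nonsmooth space.

**Example 3.3.** Let $j$ and $j'$ be distinct elements of $Jx_0$, and let $r_n\le\rho$ for all $n$. Put $v=(j-j')/\rho$ and $f(x)=\max\{\langle x-x_0,v\rangle,-1\}$. Then $f$ has minimizers, and $\partial f(x_0)=\{v\}$, so $x_0$ is not one of them.

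Suppose $x_n=x_0$. Since $j-r_nv\in Jx_0$, the choice $\xi_n=j$ gives $y_n=x_0$. This choice is permitted because $\langle x_0,\cdot\rangle$ is constant on $Jx_0$. Then $x_0\in H_n\cap W_n$, so $x_{n+1}=x_0$.

The phenomenon is the familiar gap between critical and directionally stationary points of a difference of convex functions; see [15]. The example concerns one algorithm and one starting point, and it leaves open whether another method could escape from $x_0$.

**3.3. Regularization with unbounded parameters.** The following is the classical regularization argument (cf. [3]). We include the proof to show that it does not use smoothness.

**Proposition 3.4.** *If $S\ne\emptyset$, then $R_r0\to Q_S0$ as $r\to\infty$.*

*Proof.* The point $\hat x=Q_S0$ is the zero of least norm. Let $y=R_r0$ and write $0=\eta+rv$ as in (2.3). Monotonicity gives $\langle y-\hat x,\eta\rangle\le0$. Hence $\|y\|\le\|\hat x\|$ and $\|v\|\le\|\hat x\|/r$. Every weak cluster point as $r\to\infty$ is therefore a zero of norm at most $\|\hat x\|$, and so equals $\hat x$. Uniform convexity gives norm convergence. □

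Thus every prescribed unbounded sequence $\{r_n\}$ supports a strongly convergent resolvent method: take $\xi_n=0$ and output the answer belonging to the largest parameter used so far.

## 4. Resolvent methods with bounded parameters

**4.1. Ridges in nonsmooth Banach spaces.** By a polytope we mean the convex hull of a nonempty finite set.

**Definition 4.1.** A nonempty affine subspace $V\subset X$, not necessarily closed, is a *ridge* if for every polytope $D\subset V$ there are $\kappa>0$ and a weakly null sequence $\{u_m\}$ in $V-V$ such that

$$\tau(-u_m,y)\ge2\kappa\qquad\text{for all }y\in D\text{ and all }m. \tag{4.1}$$

After rescaling we may assume that $\|u_m\|\le1$ and $\kappa\le1$. Condition (4.1) says that the norm grows at a definite rate when $D$ is moved in the direction $u_m$, although any given functional hardly changes in that direction when $m$ is large. In particular, $Jy$ is not compact for any $y\in V$.

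We give three sources of ridges. Let $E$ be uniformly convex and $1<p<\infty$. Then $\ell^p(E)$ and $L^p(E)=L^p([0,1];E)$ are uniformly convex [7]. Their duals are $\ell^{p'}(E^*)$ and $L^{p'}(E^*)$, where $1/p+1/p'=1$ [8]. For $0\neq x\in\ell^p(E)$, the equality case of Hölder's inequality gives

$$Jx=\big\{\big(\|x\|^{2-p}\|x(k)\|^{p-2}j_k\big)_k:\ j_k\in J_Ex(k)\big\}, \tag{4.2}$$

where the $k$th entry is $0$ if $x(k)=0$. The same formula holds almost everywhere in $L^p(E)$.

**Proposition 4.2.** *If some value of $J_E$ is not compact, then $\ell^p(E)$ contains a ridge.*

*Proof.* Let $\|a\|=1$ with $J_Ea$ not compact. There are $\delta>0$ and $j_m\in J_Ea$ such that $j_m\rightharpoonup j$ and $\|j_m-j\|\ge2\delta$. Choose unit vectors $g_m$ with $\langle g_m,j_m-j\rangle\ge2\delta$. Passing to a subsequence, assume that $g_m\rightharpoonup g$. Then $h_m=g_m-g$ is weakly null. After discarding finitely many terms,

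$$\langle h_m,j_m\rangle=\langle g_m,j_m-j\rangle+\langle h_m,j\rangle-\langle g,j_m-j\rangle\ge\delta .$$

Let $V$ consist of all $x$ with $x(k)=2^{-k}a$ for all but finitely many $k$. Given a polytope $D\subset V$, fix $k$ such that $y(k)=2^{-k}a$ for every $y\in D$. Let $u_m$ have $k$th entry $h_m$ and all other entries zero. By (4.2),

$$\tau(-u_m,y)\ge\|y\|^{2-p}\,2^{-k(p-1)}\delta,\qquad y\in D.$$

The right side has a positive minimum, because $D$ is compact and $0\notin D$. □

For $1<q<p<\infty$ the Lorentz space $L^{p,q}[0,1]$ has the norm

$$\|x\|=\Big(\int_0^1x^{\downarrow}(s)^q\,s^{q/p-1}\,ds\Big)^{1/q},$$

where $x^\downarrow$ is the decreasing rearrangement of $|x|$. This norm is uniformly convex [10].

**Proposition 4.3.** *For $1<q<p<\infty$, the space $L^{p,q}[0,1]$ contains a ridge.*

*Proof.* Let $V$ be the set of dyadic step functions with integral $1$. The Rademacher functions $\varepsilon_m$, $m\ge1$, belong to $V-V$. They are weakly null in $L^{p+1}$, which embeds continuously in $L^{p,q}$.

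Let $D\subset V$ be a polytope. Choose $k$ so that all its elements are constant on the dyadic intervals of length $2^{-k}$. Let $\alpha_i$ and $\beta_i$ be the integrals of $s^{q/p-1}$ over the left and right halves of the $i$th such interval. The weight is strictly decreasing, so $\alpha_i>\beta_i$.

For $y\in D$, list the values of $|y|$ on these intervals as $b_1\ge\dots\ge b_{2^k}$. Then $b_1\ge1$. For $m>k$ and $t\ge0$, the function $|y+t\varepsilon_m|$ is equimeasurable with the function equal to $b_i+t$ on the left half of the $i$th interval and to $|b_i-t|$ on its right half. The Hardy–Littlewood rearrangement inequality and the convexity of $|\cdot|^q$ give

$$\begin{aligned}
\|y+t\varepsilon_m\|^q&\ge\sum_i\big(\alpha_i(b_i+t)^q+\beta_i|b_i-t|^q\big)\\
&\ge\|y\|^q+qt\sum_i(\alpha_i-\beta_i)b_i^{q-1}\ \ge\ \|y\|^q+qt(\alpha_1-\beta_1).
\end{aligned}$$

By (2.1), $\tau(-\varepsilon_m,y)\ge\|y\|^{2-q}(\alpha_1-\beta_1)$, which has a positive minimum on $D$. □

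**Proposition 4.4.** *Let $(X,|\cdot|)$ be infinite-dimensional, uniformly convex and uniformly smooth, and let $\varepsilon>0$. There is a uniformly convex norm with $|x|\le\|x\|\le(1+\varepsilon)|x|$ for which $X$ contains a ridge.*

*Proof.* Take a linearly independent weakly null sequence $\{z_m\}_{m\ge1}$ with $|z_m|=1$. Put $F_0=\{0\}$ and $F_i=\operatorname{span}\{z_1,\dots,z_i\}$, and let $\sigma_i(x)$ be the $|\cdot|$-distance from $x$ to $F_i$. Define

$$\|x\|=\sigma_0(x)+\varepsilon\sum_{i\ge1}2^{-i}\sigma_i(x).$$

To check uniform convexity, let $\|x_n\|=\|x_n'\|=1$ and $\|x_n+x_n'\|\to2$. Then $|x_n|+|x_n'|-|x_n+x_n'|\to0$, so $x_n/|x_n|-x_n'/|x_n'|\to0$. Taking new norms gives $1/|x_n|-1/|x_n'|\to0$. Hence $x_n-x_n'\to0$.

Let $V=z_1+\operatorname{span}\{z_m:m\ge2\}$. A polytope $D\subset V$ lies in some $F_k$ and does not contain $0$. For $i<k$ the quotient $X/F_i$ is uniformly smooth. The norming functionals of the unit vectors of $F_k/F_i$ therefore form a compact subset of $F_i^\perp\subset X^*$, and $z_m$ tends to zero uniformly on this set. So there are $\theta_m\ge0$ with $\theta_m\to0$ and

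$$\sigma_i(y+tz_m)\ge\sigma_i(y)-\theta_mt\qquad(y\in F_k,\ t\ge0,\ 0\le i<k).$$

For $i\ge k$ and $y\in F_k$ we have $\sigma_i(y)=0$ and $\sigma_i(y+tz_m)=t\sigma_i(z_m)$. Consequently

$$\|y+tz_m\|\ge\|y\|+t\big(\varepsilon2^{-k}\sigma_k(z_m)-(1+\varepsilon)\theta_m\big).$$

Finally, $\liminf_m\sigma_k(z_m)>0$, since $\{z_m\}$ has no norm convergent subsequence. By (2.1), a tail of $\{z_m\}$ satisfies (4.1). □

**4.2. The lower bound.** We use the resisting oracle principle of Nemirovsky and Yudin [14]: the function is altered in ways that leave earlier answers unchanged. A ridge allows this to be done infinitely often, with the minimizer moving a long way each time.

For a nonempty closed convex set $\Gamma\subset X\times[-1,0]$, put

$$f_\Gamma(x)=\min\{c:(x,c)\in\Gamma\},\qquad\min\emptyset=+\infty .$$

This function is proper, convex and lower semicontinuous. We call it *polyhedral* if $\Gamma$ is a polytope. For $T=\partial f_\Gamma$, the point $R_r\xi$ is the first coordinate of the unique minimizer on $\Gamma$ of

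$$\Phi_{\xi,r}(x,c)=\tfrac12\|x\|^2-\langle x,\xi\rangle+rc .$$

**Lemma 4.5.** *Let $\Gamma\subset X\times\mathbb R$ be a polytope, let $D$ be its projection on $X$, and let $(a,c)\in\Gamma$. Suppose that $\tau(-u,y)\ge2\kappa$ for all $y\in D$. For $t,\gamma>0$ put*

$$\Gamma'=\operatorname{conv}\big(\Gamma\cup\{(a+tu,\ c-\gamma)\}\big).$$

*If $\langle u,\xi\rangle\le\kappa$ and $r\gamma\le\kappa t$, then $\min_{\Gamma'}\Phi_{\xi,r}=\min_\Gamma\Phi_{\xi,r}$.*

*Proof.* Every point of $\Gamma'$ has the form $(y+\lambda tu,\,b-\lambda\gamma)$ with $(y,b)\in\Gamma$ and $0\le\lambda\le1$. By (2.2),

$$\Phi_{\xi,r}(y+\lambda tu,\,b-\lambda\gamma)-\Phi_{\xi,r}(y,b)\ge\lambda(2\kappa t-\kappa t-r\gamma)\ge0. \qquad\square$$

**Theorem 4.6.** *Suppose that $X$ contains a ridge. Consider a possibly randomized resolvent method whose outputs, for every polyhedral function with a unique minimizer, almost surely converge weakly to that minimizer.*

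(a) *There is a proper lower semicontinuous convex function $f$ with compact domain such that, almost surely in the run on $\partial f$, either $\sup r_n=\infty$ or $\{x_n\}$ is not weakly convergent.*

(b) *There is a proper lower semicontinuous convex function $f$ with a minimizer such that, almost surely in the run on $\partial f$, either $\sup r_n=\infty$ or $\sup\|x_n\|=\infty$.*

*In particular, $X$ does not admit bounded parameters.*

*Proof.* We treat the two cases together.

*Step 1: the construction.* A ridge $V$ has more than one point, so we can choose $a_0,a_1\in V$ with $\|a_1-a_0\|=1$. Fix $x^*\in X^*$ of norm one with $\langle a_1-a_0,x^*\rangle=1$. Put $c_0=0$ and $N_0=0$.

At stage $k\ge1$ we are given $a_0,\dots,a_k\in V$ and $c_0>\dots>c_{k-1}$. Apply Definition 4.1 to $D_k=\operatorname{conv}\{a_0,\dots,a_k\}$. This gives $\kappa_k\in(0,1]$ and a weakly null sequence $\{u_{k,m}\}_m$ in the unit ball. Put

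$$t_k=\begin{cases}k^2/\kappa_k&\text{in case (b) when $k$ is even},\\ 2^{-k-2}&\text{otherwise},\end{cases}$$

and

$$\delta_k=\frac{\kappa_k2^{-k-3}}{k},\qquad c_k=c_{k-1}-\min\{\delta_1,\dots,\delta_k\}.$$

Note that $c_k>-1$. Let $\Gamma_k=\operatorname{conv}\{(a_i,c_i):0\le i\le k\}$ and $f_k=f_{\Gamma_k}$. The unique minimizer of $f_k$ is $a_k$. Denote the run on $\partial f_k$ by $(x_n^k,\xi_n^k,r_n^k,y_n^k)$.

In case (a) let $x_k^*=x^*$. In case (b) choose $x_k^*$ of norm one with $\langle a_k,x_k^*\rangle=\|a_k\|$. By the hypothesis on the method, there is $N_k>N_{k-1}$ such that

$$|\langle x^k_{N_k}-a_k,\ x_k^*\rangle|\le\tfrac18 \tag{4.3}$$

with probability at least $1-2^{-k}$.

For each $i$ and $n$, the random variables $\langle u_{k,m},\xi_n^i\rangle$ tend to zero pointwise as $m\to\infty$. We can therefore choose one term $u_k$ of the sequence $\{u_{k,m}\}_m$ such that

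$$\langle u_k,\xi_n^i\rangle\le\kappa_k\qquad\text{for all }1\le i\le k,\ 0\le n<N_i \tag{4.4}$$

with probability at least $1-2^{-k}$. We end the stage by setting

$$a_{k+1}=a_{k-1}+t_ku_k\in V .$$

None of these choices depends on the random outcome.

The polytope $\Gamma_{k+1}$ is obtained from $\Gamma_k$ as in Lemma 4.5, with $(a,c)=(a_{k-1},c_{k-1})$ and $\gamma=\gamma_k:=c_{k-1}-c_{k+1}$. Since $\gamma_k\le2\delta_k$ and $t_k\ge 2^{-k-2}$, we have

$$k\gamma_k\le\kappa_kt_k. \tag{4.5}$$

*Step 2: the limit function.* Let $\Gamma$ be the closure of $\bigcup_k\Gamma_k$ and let $f=f_\Gamma$. In both cases $\{a_{2k}\}$ converges, and $(\lim a_{2k},\inf c_k)\in\Gamma$. Hence $f$ has a minimizer. In case (a) the sequence $\{a_{2k+1}\}$ converges too. Then $\Gamma$ is the closed convex hull of a relatively compact set, so $\Gamma$ and $\operatorname{dom}f$ are compact.

*Step 3: comparison of the runs.* Denote the run on $\partial f$ by $(x_n,\xi_n,r_n,y_n)$. By the Borel–Cantelli lemma, almost surely (4.3) and (4.4) hold for all large $k$. Fix an outcome for which this is so and for which $\sup r_n<\infty$. Choose $k_0\ge\sup r_n$ such that (4.3) and (4.4) hold for all $k\ge k_0$.

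Let $k\ge k_0$. We show by induction that $y_n=y_n^k$ for $n<N_k$. If the earlier answers agree, then $(\xi_n,r_n)=(\xi_n^k,r_n^k)$. For every $l\ge k$, (4.4) and (4.5) give

$$\langle u_l,\xi_n\rangle\le\kappa_l,\qquad r_n\gamma_l\le l\gamma_l\le\kappa_lt_l .$$

By Lemma 4.5, the minimum of $\Phi_{\xi_n,r_n}$ on $\Gamma_l$ is the same for all $l\ge k$. By continuity it is also the minimum on $\Gamma$. So the minimizer on $\Gamma_k$ is the minimizer on $\Gamma$, that is, $y_n=y_n^k$. It follows that

$$x_{N_k}=x_{N_k}^k\qquad\text{for all }k\ge k_0. \tag{4.6}$$

*Step 4: divergence.* In case (a) we have $\sum_kt_k=\frac14$, so $|\langle a_{k+1}-a_k,x^*\rangle|\ge\frac34$ for all $k$. By (4.3) and (4.6),

$$|\langle x_{N_{k+1}}-x_{N_k},x^*\rangle|\ge\tfrac12,\qquad k\ge k_0 .$$

Thus $\{x_n\}$ is not weakly convergent.

In case (b), let $k\ge k_0$ be even. By (2.2), $\frac12\|a_{k+1}\|^2\ge2\kappa_kt_k=2k^2$. Hence $\|x_{N_{k+1}}\|\ge2k-\frac18$, and $\{x_n\}$ is unbounded. □

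Together with Proposition 3.4, this gives the exact condition on a prescribed sequence $\{r_n\}$ in a space with a ridge. Some resolvent method with these parameters solves every solvable problem (1.1), weakly or strongly, if and only if $\sup r_n=\infty$.

**4.3. An algorithm for duality maps with compact values.** In this subsection we assume that $S\ne\emptyset$ and, up to Theorem 4.8, that every $Jx$ is compact. Fix $r>0$. For $\xi\in X^*$ and $y=R_r\xi$ define

$$H(\xi)=\{z:\langle z-y,\xi\rangle\le\tau(y-z,y)\}=\bigcup_{j\in Jy}\{z:\langle z-y,\xi-j\rangle\le0\}. \tag{4.7}$$

This set need not be convex, but it is determined by $\xi$ and $y$ alone. As in the shrinking projection method [20], we keep all the sets found so far.

(i) Choose $x_0\in X$, and put $P_0=\{x_0\}$ and $C_0=X$.

(ii) Given a finite set $P_n$, choose for each $x\in P_n$ a finite $2^{-n}$-net of $Jx$ contained in $Jx$. Let $A_n$ be the union of these nets. Evaluate $R_r$ on $A_n$, and set

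$$\begin{cases}
C_{n+1}=C_n\cap\bigcap_{\xi\in A_n}H(\xi),\\
x_{n+1}=\text{any minimizer of }\psi(\cdot,x_0)\text{ on }C_{n+1},\\
P_{n+1}=P_n\cup R_r(A_n)\cup\{x_{n+1}\}.
\end{cases} \tag{4.8}$$

Making the evaluations one at a time, and repeating the last output in between, gives a resolvent method in the sense of Definition 2.3. We make no claim about its efficiency.

**Lemma 4.7.** *Each $C_n$ is weakly sequentially closed and contains $S$. In particular, the algorithm is well defined.*

*Proof.* Take $j=\eta$ from (2.3) in (4.7). Monotonicity then shows that $S\subset H(\xi)$. A weakly convergent sequence converges uniformly on the compact set $Jy$, so $\tau(\cdot,y)$ is weakly sequentially continuous. Hence $H(\xi)$ is weakly sequentially closed. The function $\psi(\cdot,x_0)$ is coercive and weakly lower semicontinuous, so it attains its minimum on $C_{n+1}$. □

**Theorem 4.8.** *Let $X$ be uniformly convex with $Jx$ compact for every $x$, and let $T$ be maximal monotone with $S\neq\emptyset$. For every $r>0$, the sequence (4.8) converges strongly to $Q_Sx_0$.*

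*Proof.* Put $C=\bigcap_nC_n\supset S$ and $A=\bigcup_nA_n$. We have

$$\psi(x_n,x_0)\le\psi(z,x_0)\qquad(z\in C,\ n\ge1). \tag{4.9}$$

In particular $\{x_n\}$ is bounded. Suppose that $x_{n_i}\rightharpoonup z$. By Lemma 4.7, $z\in C$. As in [4, Lemma 4.6], inequality (4.9) and the weak lower semicontinuity of $\tau(\cdot,x_0)$ give $\limsup\|x_{n_i}\|\le\|z\|$. Hence $x_{n_i}\to z$. By (4.9) again, $\psi(z,x_0)\le\psi(Q_Sx_0,x_0)$. It therefore suffices to prove that $z\in S$.

Let $K$ be the set of all weak limits of sequences $\xi_i\in A\cap Jz_i$ with $z_i\to z$. This set is bounded. It is nonempty, because we may take $z_i=x_{n_i}$ and pass to a subsequence. We claim that

$$K\subset K+rTz. \tag{4.10}$$

Let $\xi\in K$, with $\xi_i$ and $z_i$ as above, and put $y_i=R_r\xi_i$. This sequence is bounded by Lemma 2.2. Since $z\in H(\xi_i)$, there is $j_i\in Jy_i$ with $\langle z-y_i,\xi_i-j_i\rangle\le0$. Therefore

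$$\langle z_i-y_i,\xi_i-j_i\rangle\le\|z_i-z\|\,\|\xi_i-j_i\|\to0 .$$

By Proposition 2.1, $y_i\to z$.

Now write $\xi_i=\eta_i+rv_i$ with $\eta_i\in Jy_i$ and $v_i\in Ty_i$. Along a subsequence, $\eta_i\rightharpoonup\eta$ and $v_i\rightharpoonup v$. Then $v\in Tz$ and $\xi=\eta+rv$. Each $y_i$ belongs to $P_n$ for all large $n$, so $A\cap Jy_i$ is dense in $Jy_i$. Approximating $\eta_i$ within $1/i$ by an element of this set shows that $\eta\in K$. This proves (4.10).

We finish with Rådström's cancellation argument [16]. By (4.10), there are $\zeta_k\in K$ and $v^k\in Tz$ with $\zeta_k=\zeta_{k+1}+rv^k$ for all $k\ge0$. Thus

$$\frac1N\sum_{k<N}v^k=\frac{\zeta_0-\zeta_N}{rN}\to0 .$$

Since $Tz$ is closed and convex, $0\in Tz$. □

**Corollary 4.9.** *Let $E$ be uniformly convex and $1<p<\infty$.*

(i) *The space $\ell^p(E)$ admits bounded parameters if and only if $J_E$ has compact values.*

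(ii) *The space $L^p(E)$ admits bounded parameters if and only if $E$ is smooth.*

*In the affirmative cases, a deterministic resolvent method with constant parameter converges strongly.*

*Proof.* (i) Suppose that $J_E$ has compact values. By (4.2), each $Jx$ has compact coordinate projections and uniformly small tails in $\ell^{p'}(E^*)$. Being closed, it is compact, and Theorem 4.8 applies. The converse follows from Proposition 4.2 and Theorem 4.6.

(ii) If $E$ is smooth, the pointwise form of (4.2) shows that $L^p(E)$ is smooth, and Theorem 4.8 applies. Otherwise choose a unit vector $a\in E$ and distinct $j,j'\in J_Ea$. The duality map of $L^p(E)$ at the constant function $a$ contains the functions

$$\tfrac12(j+j')+\tfrac12\varepsilon_m(\cdot)(j-j'),\qquad m\ge1,$$

which form a separated sequence. Since $L^p(E)$ is isometric to $\ell^p(L^p(E))$, part (i) applies. □

**Example 4.10.** Let $E$ be $\mathbb R^2$ with the norm $\sqrt{s^2+t^2}+\varepsilon|t|$, where $\varepsilon>0$. This norm is uniformly convex and is not smooth at $(1,0)$. Both $\ell^2(E)$ and $L^2(E)$ are $(1+\varepsilon)$-isomorphic to $\ell^2$. Each is finitely representable in the other, so they have the same moduli of convexity and smoothness. Nevertheless a constant parameter suffices in the first space, while unbounded parameters are necessary in the second.

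**Remark 4.11.** The decomposition (2.3), which the algorithm of [4] uses, carries more information than the resolvent value. Suppose it is supplied with each answer. Replace $H(\xi)$ by the half-space $\{z:\langle z-y,v\rangle\le0\}$. Let $A_n$ consist of one element of $Jx_n$ and the functionals $\eta$ received at the previous step.

The proof of Theorem 4.8 then works in every uniformly convex space. Compactness was used only to make $H(\xi)$ weakly sequentially closed and to approximate $\eta_i$ from $A$, and both are now automatic. So in a space with a ridge, a constant parameter suffices with the decomposition, but bounded parameters do not suffice without it.

**4.4. The best attainable accuracy.** Let $X$ again be an arbitrary uniformly convex space. Let $\mathcal F$ be the class of proper lower semicontinuous convex functions on $X$ that have a minimizer in the closed unit ball. For $N\ge1$ and $\rho>0$ put

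$$e_N(\rho)=\inf\ \sup_{f\in\mathcal F}\big(f(x_N)-\min f\big).$$

The infimum is over deterministic resolvent methods whose parameters never exceed $\rho$, and $x_N$ is the output after $N$ evaluations on $\partial f$.

The Kolmogorov widths of a bounded set $K\subset X^*$ are

$$d_N(K)=\inf_{\dim L\le N}\ \sup_{j\in K}\operatorname{dist}(j,L),$$

where $L$ runs over linear subspaces of $X^*$. Define

$$w_N(X)=\sup_{\|x\|=1}d_N(Jx),\qquad w(X)=\lim_{N\to\infty}w_N(X).$$

Both $e_N(\rho)$ and $w_N(X)$ are nonincreasing in $N$. We have $w(X)=0$ if $X$ is smooth or finite-dimensional, and $w(X)>0$ if some $Jx$ is not compact.

**Theorem 4.12.** *For every uniformly convex space $X$, every $N\ge1$ and every $\rho>0$,*

$$\frac{w_N(X)}{4\rho}\le e_N(\rho)\le\frac1{2\rho}\qquad\text{and}\qquad\frac{w(X)}{4\rho}\le\lim_{N\to\infty}e_N(\rho)\le\frac{4w(X)}{\rho}.$$

*Proof. The lower bounds.* We may assume that $w_N(X)>0$. Let $0<\delta<w_N(X)$, choose a unit vector $x$ with $d_N(Jx)>\delta$, and put $a=x/2$. Run a method on the indicator function of $\{a\}$. All answers equal $a$. We may assume that $x_N=a$, since otherwise the error is infinite.

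Let $L=\operatorname{span}\{\xi_0,\dots,\xi_{N-1}\}$. Some $j\in Jx$ has $\operatorname{dist}(j,L)>\delta$. By the Hahn–Banach theorem and reflexivity, there is a unit vector $u\in X$ that annihilates $L$ and satisfies $\langle u,j\rangle>\delta$. Hence $\tau(-u,a)>\delta/2$. Define

$$f(a+tu)=-\frac{\delta t}{2\rho}\quad\big(0\le t\le\tfrac12\big),\qquad f=+\infty\ \text{elsewhere}.$$

Then $f\in\mathcal F$. By (2.2), the point $a$ minimizes $\frac12\|\cdot\|^2-\langle\cdot,\xi\rangle+rf$ whenever $\xi\in L$ and $r\le\rho$. So the run on $\partial f$ has the same first $N$ answers and the same output $x_N=a$. Its error is $\delta/(4\rho)$.

*One evaluation.* Let $f\in\mathcal F$ have a minimizer $z$ with $\|z\|\le1$. The point $y=R_\rho0$ satisfies $\rho f(y)\le\frac12\|z\|^2+\rho f(z)$. Hence $e_1(\rho)\le1/(2\rho)$.

*The limiting upper bound.* Replacing $f$ by $\rho f$, we may assume that $\rho=1$. Write $R=R_1$. Let $\delta>w(X)$, and choose $m$ and $\delta'$ with $w_m(X)<\delta'<\delta$.

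For a unit vector $x$, the set $Jx$ lies within distance $\delta'$ of the ball of radius $2$ in some subspace of dimension at most $m$. That ball can be covered by $M$ balls of radius $\delta-\delta'$, where $M$ depends only on $m$ and $\delta-\delta'$. So $Jx$ is covered by $M$ balls of radius $\delta$. By homogeneity, every $Jy$ contains a $2\delta\|y\|$-net $B(y)$ with at most $M$ elements.

Fix $k\ge1$ and define

$$A_0=\{0\},\qquad A_{i+1}=\bigcup\{B(y):y\in R(A_i),\ \|y\|\le2\},\qquad A=\bigcup_{i<k}A_i .$$

The set $A$ has at most $kM^k$ elements, all of norm at most $2$. We claim that

$$\min_{\xi\in A}f(R\xi)-f(z)\le4\delta+\frac1{2k}. \tag{4.11}$$

Suppose not. Let $i<k$, and let $\xi\in A_i$ satisfy $\Delta(z,\xi)\le\frac12$. Put $y=R\xi$ and write $\xi=\eta+v$ as in (2.3). Since $f(y)-f(z)\le\langle y-z,v\rangle$, Lemma 2.2 gives

$$\Delta(z,\eta)<\Delta(z,\xi)-4\delta-\frac1{2k}.$$

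By (2.4), $\|y\|=\|\eta\|\le2$. So there is $\xi'\in B(y)\subset A_{i+1}$ with $\|\xi'-\eta\|\le4\delta$. As $\|\xi'\|=\|\eta\|$, we obtain

$$\Delta(z,\xi')\le\Delta(z,\eta)+4\delta<\Delta(z,\xi)-\frac1{2k}.$$

Starting from $\Delta(z,0)\le\frac12$ and repeating this $k$ times produces a negative value of $\Delta$. This contradicts (2.4) and proves (4.11).

It remains to select a good point of $R(A)$ without access to the values of $f$. Put

$$G(\xi)=\max_x\big\{\langle x,\xi\rangle-\tfrac12\|x\|^2-f(x)\big\}.$$

The maximum is attained at $R\xi$, so

$$\langle R\xi,\xi'-\xi\rangle\le G(\xi')-G(\xi)\le\langle R\xi',\xi'-\xi\rangle .$$

For $\xi\in A$ let $s(\xi)=\frac1k\sum_{i=1}^k\langle R(i\xi/k),\xi\rangle$. Lemma 2.2 gives $\|R\xi\|\le4$ and $\|R0\|\le2$. Summing the last display along the segment from $0$ to $\xi$, we get

$$0\le s(\xi)-\big(G(\xi)-G(0)\big)\le\frac1k\langle R\xi-R0,\xi\rangle\le\frac{12}k .$$

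The number $h(\xi)=\langle R\xi,\xi\rangle-\frac12\|R\xi\|^2-s(\xi)$ is computed from resolvent values, and it satisfies

$$0\le f(R\xi)+G(0)-h(\xi)\le\frac{12}k .$$

Output $R\xi$, where $\xi$ minimizes $h$ on $A$. By (4.11) the error is at most $4\delta+13/k$. At most $k^2M^k$ evaluations were used, a bound independent of $f$. Letting $k\to\infty$ and then $\delta\downarrow w(X)$ completes the proof. □

Thus deterministic resolvent methods with a fixed parameter bound can guarantee arbitrarily small error on $\mathcal F$ if and only if $w(X)=0$. If even one set $Jx$ is not compact, then no number of evaluations improves on the worst-case guarantee of the single evaluation $R_\rho0$ by more than the factor $2/w(X)$.
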